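# Computing the VC-Dimension of Decision Tree Structures with Binary Features Is Σ₂ᵖ-Hard

Claude

*Autonomous unpublished manuscript*

***Abstract*—A tree structure and a number $d$ of binary features define a class of univariate decision trees, and an explicit formula for its VC-dimension has long been sought for use in pruning. In this paper, we prove that no such formula can be evaluated in polynomial time unless P = NP. The difficulty begins at a precise depth. If every leaf has depth $d-1$ or $d$, the VC-dimension equals the number $n$ of leaves. If leaves of depth $d-2$ are also allowed, deciding whether the VC-dimension reaches a given value is $\Sigma_2^p$-complete, and estimating it with additive error below $n^{1/11}/2$ is $\Sigma_2^p$-hard. It is also $\Sigma_2^p$-hard to decide whether pruning one node leaves the VC-dimension unchanged. With no complexity assumption, we show that the VC-dimension is not determined by $d$ and the VC-dimensions of the two subtrees, and that any summary of the subtrees that does determine it needs $\Omega(n^{1/10})$ bits in the worst case. The results hold both with and without negated and repeated tests.**

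***Index Terms*—Learning, Computation Theory, VC-Dimension, Decision Trees, Pruning, Polynomial Hierarchy**

## I. Introduction

A decision tree is usually grown until it fits the training sample and is then pruned. Structural risk minimization (SRM) [1] chooses among the pruned trees by weighing training error against Vapnik-Chervonenkis (VC) dimension. The VC-dimension of a class is the size of the largest set that it *shatters*, that is, on which it realizes every labeling. For a univariate tree, the relevant class consists of all trees with the same structure, with any features at the nodes and any labels at the leaves. SRM therefore calls for the VC-dimension as a function of the structure $T$ and the number $d$ of features.

Yıldız [2] identified the lack of an explicit formula for this function as a gap in statistical learning theory. The following results are known.

- Simon [3] found the exact VC-dimension of all trees of bounded rank. Mansour [4] stated the bounds $\Omega(N)$ and $O(N\log d)$ for $N$ nodes. Neither result concerns a particular structure.
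- Aslan *et al.* [5] computed exact values for small structures by exhaustive search. They fitted a regression on $d$, the number of nodes and the VC-dimensions of the two subtrees.
- Yıldız [2] found the exact value for one node with binary features and gave a recursive lower bound for every structure. In his experiments with three and four features, the bound was never off by more than one.
- For real features, Leboeuf *et al.* [6] found the exact value for one node and the upper bound $O(N\log(Nd))$. They later treated categorical features [7].

Recent work still falls back on bounds because no formula is available [8].

The complexity of computing VC-dimensions has been studied for arbitrary classes. If the class is given as a matrix, the problem is LOGNP-complete [9]; see [10], [11] for approximation and parameterized results. If it is given by a circuit, the problem is $\Sigma_3^p$-complete [12] and hard to approximate [13]. Those reductions are free to design the hypothesis class. Here the input is only an unlabeled tree and a number. There is no data set, the domain is the whole cube, and all features are interchangeable. We know of no earlier hardness result in this setting.

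In this work, we answer the question of an explicit formula in the negative for binary features, assuming P ≠ NP. Call a structure *nearly complete* if every leaf has depth $d-2$, $d-1$ or $d$. Our main result is that the VC-dimension problem for these structures is complete for $\Sigma_2^p$, the second level of the polynomial hierarchy, and stays hard under a polynomial additive gap. Unless the hierarchy collapses, even a polynomial number of calls to a satisfiability solver cannot replace exhaustive search. We also rule out, unconditionally, every exact recursion that keeps only a short summary of each subtree. We make no claim about real features or about multiplicative approximation.

The proof has four steps. First, we use the parity labeling to bound the VC-dimension from above; counting even and odd points in leaves is a classical device from query complexity [14]. Second, we introduce a routing problem on trees and prove that it is $\Sigma_2^p$-hard. Third, we build structures in which a shattered set of nearly maximal size leaves the hypotheses almost no freedom in their upper levels. Fourth, we show that the freedom that remains is exactly that of the routing problem. The only outside result used is the $\Sigma_2^p$-completeness of quantified DNF formulas [15].

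Section II contains the parity bound and the building blocks. Section III treats the routing problem, and Section IV simulates it by decision trees. Section V derives the main theorem and its consequences, and Section VI concludes.

## II. VC-Dimension of Nearly Complete Trees

The input space is $\{0,1\}^d$ and the labels are 0 and 1. A *structure* $T$ is an ordered binary tree of height at most $d$, with $n$ leaves. A *node* is an internal node and has two children. A *vertex* is a node or a leaf, and its *address* is the word of left (0) and right (1) turns that leads to it. In computational problems, $T$ is listed explicitly and $d$ is written in unary.

A hypothesis gives each leaf a label and each node a test, which sends an input left on outcome 0 and right on outcome 1. We consider two conventions.

- In a *strict* hypothesis, each test is a feature, and no feature is tested twice on a path. This is the convention of [2].
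- In a *liberal* hypothesis, each test is a literal, that is, a feature or its negation, and repetitions are allowed.

The VC-dimensions of the two classes are $VC^-(T,d)\le VC^+(T,d)$. A statement about $VC(T,d)$ holds for each of them.

### A. The Parity Bound

The *region* $\mathrm{reg}_h(v)$ is the set of inputs that reach the vertex $v$ under the hypothesis $h$. It is empty or a subcube. We call $v$ *regular* if no feature is tested twice on the way to $v$. The region of a regular vertex of depth $i$ has dimension $d-i$, and a nonempty region of an irregular vertex has larger dimension. The sibling and the descendants of an irregular vertex are irregular.

Let $\pi(x)=x_1+\dots+x_d \bmod 2$. The *errors* of $h$ are the points of
$$E(h)=\{x: h(x)\ne\pi(x)\}.$$
If $v$ has depth $i$ and its subtree contains $s(v)$ leaves of depth $d$, the *deficit* of $v$ is
$$\kappa(v)=\tfrac12\left(2^{d-i}-s(v)\right).$$
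The deficit of a node is the sum of the deficits of its children. We write $\kappa(T)$ for the deficit of the root and put $U(T)=2^d-\kappa(T)$.

*Lemma 1:* Let $h$ be liberal and $v$ regular. If $t$ leaves of depth $d$ in the subtree of $v$ are irregular, then $\mathrm{reg}_h(v)$ contains at least $\kappa(v)+t/2$ errors.

*Proof:* The nonempty leaf regions partition $\mathrm{reg}_h(v)$. Exactly $s(v)-t$ of them are single points. Each of the others is a subcube of positive dimension on which $h$ is constant, so half of its points are errors. ■

*Theorem 1:* Every structure satisfies $n\le VC(T,d)\le U(T)$. If every leaf has depth at least $d-1$, then $VC(T,d)=n$.

*Proof:* Fix strict tests and take one point from each leaf region. These $n$ points are shattered. Conversely, some $h$ agrees with $\pi$ on any shattered set. That set avoids $E(h)$, and $|E(h)|\ge\kappa(T)$ by Lemma 1. Finally, a leaf of depth $d$ contributes 1 to $U(T)$ and a leaf of depth $i<d$ contributes $2^{d-i-1}$. So $U(T)=n$ when all depths are at least $d-1$. ■

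A leaf of depth $d-1$ is an *edge leaf* and has deficit 1. A leaf of depth $d-2$ is a *square leaf* and has deficit 2. Both are called *short*. For a nearly complete structure, $U(T)-n$ is the number of square leaves, so the question is whether each square leaf can supply one extra point.

### B. Building Blocks

A tree *of order $r$* is a tree of height at most $r$ that will be attached at depth $d-r$. Each tree in Table I is obtained from the complete tree of height $r$ by turning the listed vertices into leaves. We assume $r\ge7$ and write
$$K=\{000,001,010,100,101,110\},$$
$$K'=\{00000,00001,00011,00101,01000,10000\}.$$

TABLE I. THE ANCHOR AND THE FIVE SLOT TREES OF ORDER $r$

| Tree | Addresses of the short leaves | Deficit |
|---|---|---|
| Anchor $A_r$ | $\{0,1\}^{r-3}\{0,10,11\}$ | $2^{r-1}$ |
| Type $P$ | $0^{r-2}$ | 2 |
| Type $Q$ | $0^{r-3}\{00,01,10\}$ | 3 |
| Type $0$ | $0^{r-4}K$ | 6 |
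| Type $1$ | $K'0^{r-6}$ | 6 |
| Type $*$ | $K0^{r-4}$ | 6 |

We describe shattered sets through their complements, whose points we call *holes*. The hole sets needed in $\{0,1\}^r$ are
$$H_A=\{0,1\}^{r-3}\{000,011,101,110\},$$
$$H_P=0^{r-3}\{000,110\},\qquad H_Q=0^{r-3}\{000,010,100\},$$
$$H_0=K0^{r-3},\qquad H_1=K'0^{r-5}.$$

*Lemma 2:* The following hold for strict hypotheses on $\{0,1\}^r$.

(a) The anchor shatters the complement of $H_A$.

(b) Types $P$ and $Q$ both shatter the complement of $H_Q$.

(c) Every labeling of the complement of $H_P$ is realized by type $P$ or by type $Q$.

(d) For $b\in\{0,1\}$, types $b$ and $*$ both shatter the complement of $H_b$.

*Proof:* It suffices to choose the tests above the short leaves so that, in each short leaf, the points that are not holes have the same label. In (a) to (c), we test the first $r-3$ features in order, and we write points by their last three features $x,y,z$.

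(a) Each remaining 3-cube has the points 100, 010, 001 and 111. Two of the first three have the same label. Test the feature on which both vanish. They go to the square leaf, and any further feature separates the other two points.

(b) Type $P$ tests $z$, and its square leaf retains only 110. Type $Q$ tests $x$ and then $y$, and each of its edge leaves contains a hole.

(c) If 100 and 010 have the same label, use type $P$ and test $z$. Otherwise, since the path 100, 101, 001, 011, 010 has even length, two consecutive points on it have the same label.

Let type $Q$ test $x$. On the side $x=1$ it tests $z$, so its edge leaf there contains the hole 110. On the side $x=0$ it tests $y$ or $z$. One edge leaf then contains the hole 000, and the other is $\{010,011\}$ or $\{001,011\}$, as we choose. Exchanging $x$ and $y$ gives the other two edges of the path.

(d) We put one hole in each edge leaf. The natural order of the features does this for type $*$ with $H_0$ and for type 1 with $H_1$. For type 0 with $H_0$, test $x_4,\dots,x_{r-1}$ and then $x_1,x_2,x_3$. For type $*$ with $H_1$, test $x_5$. Then test $x_1,x_2$ if $x_5=0$, and $x_3,x_4$ if $x_5=1$. Finish with the remaining features other than $x_r$. ■

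*Lemma 3:* Let $h$ be liberal. Suppose that a tree of order $r$ from Table I is attached at a regular vertex $v$, and put $E_v=E(h)\cap\mathrm{reg}_h(v)$.

(a) For the anchor, each half of $\mathrm{reg}_h(v)$ obtained by fixing a free feature contains at least $2^{r-3}$ errors.

(b) For type $P$, if $|E_v|\le3$, then the region of the square leaf has dimension two. Its errors are exactly the two points of one diagonal.

(c) Suppose $|E_v|=6$. For type 0, at most four features vary on $E_v$. For type 1, at least five do.

*Proof:* (a) The leaf regions cut the half, which has $2^{r-1}$ points, into subcubes. Only an edge leaf can produce a single point, and there are $2^{r-2}$ edge leaves. Half of the remaining points are errors.

(b) If the square leaf were irregular, so would be the four leaves of depth $d$ below its sibling, and Lemma 1 would give four errors. So its region is a square, on which $h$ is constant.

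(c) By Lemma 1, every leaf of depth $d$ below $v$ is regular. In type 0, the vertex $0^{r-4}$ lies above such a leaf and is therefore regular. Its region has dimension four and, by Lemma 1, contains all six errors.

In type 1, the sibling of each edge leaf has two leaves of depth $d$ as children. So each edge leaf is regular and contains an error. The first five nodes of the leftmost path test distinct features, and each has edge leaves on both sides. These five features vary on $E_v$. ■

## III. Routing in Layouts

We now define the problem that the trees will simulate. A *layout* is an ordered binary tree whose nodes are marked *fixed* or *free*. Its leaves are called *ports*. A *switch port* has type $P$ or $Q$, and a *bit port* has type 0, 1 or $*$. The *skeleton* of a layout is obtained by forgetting the types, while remembering which ports are switch ports. We require that the two subtrees of every free node have the same skeleton.

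A *route* is obtained by deciding, at every free node, whether to exchange the two subtrees. Formally, it is a bijection $g$ of the vertices that fixes the root, maps the children of $u$ to the children of $g(u)$, and preserves their order when $u$ is fixed. It carries the content of port $p$ to port $g(p)$. The types stay where they are.

The contents are as follows. A *filling* writes a bit in every bit port. Every port of type $P$ holds a *token*, and a *marking* marks each token with $P$ or $Q$. A route *serves* a filling and a marking if

- every bit $b$ is carried to a port of type $b$ or $*$, and
- every token is carried to a port whose type is its mark.

The layout is *solvable* if there is a filling for which every marking is served by some route.

We write $[X_1,\dots,X_k]$ for a balanced tree of fixed nodes above the layouts $X_i$. For $k$ a power of two, $\langle X_1,\dots,X_k\rangle$ is the complete tree of free nodes above them. In the latter, the content of any one $X_i$ can be carried to any position.

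*Theorem 2:* From a DNF formula $\varphi(\alpha,\omega)$, one can construct in polynomial time a layout $L_\varphi$ of depth $O(\log|\varphi|)$ that is solvable if and only if $\exists\alpha\,\forall\omega\;\varphi(\alpha,\omega)$.

*Proof:* Let $\alpha$ have $m$ variables and $\omega$ have $m'$. Write each term as a vector in $\{0,1,*\}^{m+m'}$, where $*$ means that the variable is absent. By repeating terms, assume that the number $k$ of terms $t_1,\dots,t_k$ is a power of two.

*Construction.* A *register* is a pair of bit ports under a fixed node. Its *value* is the number written in it in binary. Put
$$R(0)=[0,0],\quad R(1)=[0,1],\quad R(2)=[1,0],\quad R(*)=[*,*].$$
For $c\in\{0,1,2,*\}$, a *tag* is the layout
$$G(c)=\langle R(c),R(*)\rangle.$$
A filling gives each tag two values. This content can be served by $G(c)$ if and only if $c=*$ or $c$ is one of the two values.

Let $\bar0=1$, $\bar1=0$, $\bar2=2$ and $\bar*=*$, and put
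$$Z(c)=\big\langle\,[P,G(c)],\,[Q,G(\bar c)]\,\big\rangle.$$
It holds one token, which always travels with the tag next to it. A *block* is a layout
$$Y(c)=[\,G(c_1),\dots,G(c_m),Z(c_{m+1}),\dots,Z(c_{m+m'})\,].$$
Define two layouts with $k$ blocks each,
$$X_{\rm ref}=\langle Y(2\cdots2),Y(*\cdots*),\dots,Y(*\cdots*)\rangle,$$
$$X_{\rm terms}=\langle Y(t_1),\dots,Y(t_k)\rangle,$$
and finally
$$L_\varphi=\big\langle\,[P,X_{\rm ref}],\,[Q,X_{\rm terms}]\,\big\rangle.$$
The depth is $O(\log|\varphi|)$. We call the token in the displayed $P$ port the *flag*. A serving route exchanges the two halves of $L_\varphi$ exactly when the flag is marked $Q$.

*A true formula gives a solvable layout.* Let $\alpha$ be a witness. Fill the first block of each half as a *main* block:

- The tag of $\alpha_i$ gets the values $\alpha_i$ and 2.
- In each $Z$, the tag next to the token gets 0 and 2, and the other tag gets 1 and 2.

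Fill all other blocks as *universal* blocks, in which every tag gets the values 0 and 1.

Fix a marking. The flag decides which half goes to $X_{\rm ref}$ and which to $X_{\rm terms}$. In every $Z$, we exchange the two sides exactly when the token is marked $Q$. A universal block is then served by every $Y(c)$ with $c\in\{0,1,*\}^{m+m'}$. A main block is served by $Y(2\cdots2)$. This handles the half that goes to $X_{\rm ref}$.

In the main block of the other half, put $\omega_j=0$ if the $j$th token is marked $P$, and $\omega_j=1$ otherwise. Carry the block to $Y(t)$ for a term $t$ satisfied by $(\alpha,\omega)$. The tags of $\alpha$ are served. In the $j$th $Z$, the entry of $t$ is $\omega_j$ or $*$. For either mark, the tag next to the token arrives at $G(0)$ or $G(*)$, and the other tag arrives at $G(1)$ or $G(*)$. So the route serves the marking.

*A solvable layout gives a true formula.* Fix a filling that solves the layout, and mark every token $P$. A serving route carries some block $\beta$ of the left half to $Y(2\cdots2)$. Every tag of $\beta$ therefore has the value 2, and has at most one of the values 0 and 1. For each tag of $\beta$, choose $\nu\in\{0,1\}$ such that $1-\nu$ is not among its values. If this tag is ever served by $G(c)$ with $c\in\{0,1\}$, then $c=\nu$.

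Let $\alpha_i$ be the number $\nu$ of the $i$th tag of $\beta$. Let $\nu_j$ be that of the tag next to its $j$th token. Given $\omega$, mark the flag $Q$. Mark the $j$th token of $\beta$ with $P$ if $\omega_j=\nu_j$, and with $Q$ otherwise. Mark the other tokens arbitrarily.

A serving route carries $\beta$ to some $Y(t)$. Every entry of $t$ for $\alpha_i$ that is not $*$ equals $\alpha_i$. Suppose that the entry for $\omega_j$ is $c\ne*$. If the token is marked $P$, its tag arrives at $G(c)$, so $c=\nu_j=\omega_j$. If it is marked $Q$, its tag arrives at $G(\bar c)$, so $\bar c=\nu_j\ne\omega_j$, and again $c=\omega_j$. Hence $(\alpha,\omega)$ satisfies $t$. ■

## IV. Simulation of Layouts by Decision Trees

A hypothesis may put any feature at any node, so the shape alone must force it to behave like a route. We use anchors for this. An anchor has many errors, spread in every direction, and two hypotheses whose errors lie in the same small set must place their anchors in the same subcubes.

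### A. The Construction

Let $L$ be a layout of depth $\delta$. It has at most $2^\delta$ ports. Put
$$d=10\delta+16,\qquad \rho=\delta+7,\qquad \Delta=2^{\delta+3}=2^{\rho-4}.$$

To *pad* a tree of order $r'$ to order $r''>r'$, place it at address $0^{r''-r'}$ of a complete tree of order $r''$, in place of the subtree there. The $r''-r'$ nodes above it are *pad nodes*.

A *junction* of order $r$ consists of three top nodes and four subtrees of order $r-2$, at the addresses 00, 01, 10 and 11. Fig. 1 builds one junction for each vertex of $L$. The structure $T(L)$ is Core(root of $L$, $d$). It is nearly complete and can be built in time polynomial in $2^d$.

```
Tree Core(u, r)
1  if u is a port
2      c0 = anchor of order r − 6
3      c1 = anchor of order r − 9
4      W  = slot tree of order r − 2 with the type of u
5  else
6      c0 = Core(left child of u, r − 6)
7      if u is free: c1 = Core(right child of u, r − 6)
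8      else:         c1 = Core(right child of u, r − 9)
9      W  = complete tree of order r − 2
10 return the junction with
       at 00: anchor of order r − 2 (the main anchor)
       at 01: c0, padded to order r − 2
       at 10: c1, padded to order r − 2
       at 11: W
```
Fig. 1. Construction of the junction of order $r$ for a vertex $u$ of the layout.

The trees $c_0$ and $c_1$ are the *child cores* of the junction. A *core* is a junction or an anchor created in Line 2 or 3. Every core has order at least $d-9\delta-9=\rho$, and every junction has order at least $\rho+9$.

Let $a(v)$ be the total deficit of the anchors in the subtree of $v$. For a core $c$ of order $r$,
$$2^{r-3}\le a(c)\le2^{r-1}. \tag{1}$$
For a junction, this number depends only on the order and the skeleton. Since a slot has deficit at most 6,
$$a(T)\le\kappa(T)\le a(T)+6\cdot2^\delta. \tag{2}$$

The *frame nodes* are the top nodes of junctions and the pad nodes. The *frame vertices* are the root and the children of frame nodes. They include the roots of all cores, anchors and slots.

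For a port $p$, let $\mathrm{cell}_h(p)$ be the region of its junction with the regions of its three anchors removed. The cell contains the region of the slot of $p$. The cells and the anchor regions are pairwise disjoint.

### B. Rigidity

*Lemma 4:* Let $T=T(L)$, and let $F\subseteq\{0,1\}^d$ satisfy $|F|\le a(T)+\Delta$. Let $h$ and $h'$ be liberal hypotheses whose errors lie in $F$. Then all frame vertices are regular under both, and there is a route $g$ such that
$$\mathrm{cell}_{h'}(g(p))=\mathrm{cell}_h(p)\quad\text{for every port }p.$$

*Proof:* Write $\mu(X)=|F\cap X|$. Steps 1 to 4 also hold with $h$ and $h'$ exchanged.

*Step 1: Frame vertices are regular.* Every frame node has, at or below it, a pad node whose right subtree is complete and has height at least $\rho$. If the children of the frame node were irregular, at least $2^\rho$ leaves of depth $d$ would be irregular. Lemma 1 would then give $|E(h)|\ge a(T)+2^{\rho-1}>|F|$.

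*Step 2: Counting.* Every frame vertex $v$ satisfies
$$a(v)\le\mu(\mathrm{reg}_h(v))\le a(v)+\Delta. \tag{3}$$
The lower bound follows from Lemma 1. For the upper bound, apply the lower bound to the siblings of the vertices on the path from the root to $v$. Their regions partition the complement of $\mathrm{reg}_h(v)$, and their $a$-values sum to $a(T)-a(v)$.

*Step 3: A core cannot be cut.* If $c$ is a core and a subcube $X$ does not contain $\mathrm{reg}_h(c)$, then
$$\mu(\mathrm{reg}_h(c)\setminus X)>\Delta. \tag{4}$$
Indeed, $X$ misses an entire half of $\mathrm{reg}_h(c)$, so it suffices to show that each half has $\mu\ge2^{\rho-3}=2\Delta$. For an anchor this is Lemma 3(a).

For a junction, let $\ell_1$ be the literal tested at its root and $\ell_2$ the literal tested at the left child of its root. For every other free feature, apply Lemma 3(a) to the main anchor. The halves $\ell_1=0$ and $\ell_2=0$ contain the region of the main anchor. The half $\ell_2=1$ contains that of $c_0$, and the half $\ell_1=1$ contains that of $c_1$. Now use (1) and (3).

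*Step 4: Locating a core.* Let $v$ be a frame vertex, and let $c$ be a core below it with $a(c)=a(v)$. Let $c'$ be a core of the same order with $a(c')=a(c)$. We claim that
$$\mathrm{reg}_{h'}(c')\subseteq\mathrm{reg}_h(v)\;\Longrightarrow\;\mathrm{reg}_{h'}(c')=\mathrm{reg}_h(c). \tag{5}$$
By (3), $\mathrm{reg}_{h'}(c')$ misses at most $\Delta$ points of $F\cap\mathrm{reg}_h(v)$. By (4), it contains $\mathrm{reg}_h(c)$. The two subcubes have the same dimension, so they are equal.

*Step 5: Descent.* Let $c$ and $c'$ be junctions of order $r$, built from layout vertices with the same skeleton. Suppose that $\mathrm{reg}_h(c)=\mathrm{reg}_{h'}(c')=X$. This holds at the root.

Let $M$ be the region under $h$ of the main anchor of $c$, and $M'$ the region under $h'$ of the main anchor of $c'$. If $M'\ne M$, then $M'$ misses an entire half of $M$. By Lemma 3(a), it misses at least $2^{r-5}$ points of $F\cap X$. The child cores have order at most $r-6$, so (1) and (3) give
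$$\mu(M')\le\left(2^{r-3}+2\cdot2^{r-7}+\Delta\right)-2^{r-5}<2^{r-3},$$
because $\Delta<2^{r-6}$. This contradicts (3). Hence $M'=M$. Inside $X$ this subcube is defined by $\ell_1=\ell_2=0$, so $h'$ tests the same two literals on the way to it, in one of the two orders.

Let $v$ and $w$ be the vertices of $c$ at addresses 01 and 1. Their regions under $h$ are $\{\ell_1=0,\ell_2=1\}$ and $\{\ell_1=1\}$ inside $X$. Moreover, $a(v)=a(c_0)$ and $a(w)=a(c_1)$. Let $c_0'$ and $c_1'$ be the child cores of $c'$.

If the order is the same, then (5), applied at $v$ and at $w$, gives $\mathrm{reg}_{h'}(c_i')=\mathrm{reg}_h(c_i)$ for $i=0,1$.

If the order is reversed, then $\mathrm{reg}_{h'}(c_0')$ lies in $\{\ell_2=0,\ell_1=1\}$, and hence in $\mathrm{reg}_h(w)$. By (3),
$$a(c_0)=a(c_0')\le a(c_1)+\Delta.$$
For a port or a fixed node this is impossible, since (1) gives
$$a(c_0)-a(c_1)\ge2^{r-9}-2^{r-10}\ge2^{\rho-1}>\Delta.$$
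So the layout vertices are free nodes, and all four child cores have the same order and skeleton. Now (5) gives $\mathrm{reg}_{h'}(c_0')=\mathrm{reg}_h(c_1)$. With $h$ and $h'$ exchanged, it gives $\mathrm{reg}_h(c_0)=\mathrm{reg}_{h'}(c_1')$.

Descending from the root, we obtain a route $g$, which exchanges subtrees where the order is reversed. At the ports, the regions of the junctions and of all three anchors agree, and so do the cells. ■

### C. The Simulation

*Theorem 3:* Let $T=T(L)$.

(a) If $L$ is solvable, then $VC^-(T,d)=U(T)$.

(b) Let $L=[L_0,\dots,L_0]$ consist of $J\ge1$ copies of an unsolvable layout $L_0$. Then $VC^+(T,d)\le U(T)-J$.

*Proof:* (a) Fix a filling that solves $L$. Test the features in their natural order, so that a tree of order $r$ at address $w$ has the region $w\{0,1\}^r$. From the cube, remove

- $H_A$ from the region of every anchor,
- $H_P$ or $H_Q$ from the slot region of every port of type $P$ or $Q$, respectively, and
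- $H_b$ from the slot region of every bit port filled with $b$.

We have removed $\kappa(T)$ points, so the remaining set $S$ has size $U(T)$.

Take any labeling of $S$. Mark a token $P$ if type $P$ realizes the labeling on its slot region, and mark it $Q$ otherwise. In the second case type $Q$ realizes it, by Lemma 2(c). Let $g$ serve this marking.

We choose the frame tests so that the junction of $g(u)$ receives the natural region of the junction of $u$. If $g$ preserves the order of the children of $u$, or if $u$ is a port, the junction tests its first two free features in natural order. Otherwise it tests them in the opposite order, which exchanges the quadrants 01 and 10 and preserves 00 and 11. Pad nodes use the natural order. These tests are strict.

Every anchor now receives the natural region of an anchor of the same order, and the slot of $g(p)$ receives the natural region of the slot of $p$. Lemma 2 shows that each of them realizes the labeling on its region. All remaining points go to complete trees, which realize any labeling. So $S$ is shattered.

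(b) Suppose that a shattered set $S$ has a complement $C$ with $|C|<\kappa(T)+J$. We show that $L_0$ is solvable. Since $J\le2^\delta$, (2) gives
$$|C|\le a(T)+7\cdot2^\delta. \tag{6}$$

Let $h$ agree with $\pi$ on $S$, so that $E(h)\subseteq C$. By Lemma 4, the frame vertices are regular. Put $C_p=C\cap\mathrm{cell}_h(p)$. By Lemma 1, every anchor region and every cell contains at least as many points of $C$ as the deficit of the corresponding anchor or slot. These deficits sum to $\kappa(T)$, so the total excess is less than $J$.

Hence in some copy of $L_0$, the size of every $C_p$ equals the deficit of its slot. From now on we consider only the ports of this copy. For them, $C_p$ is exactly the set of errors of $h$ in the slot region.

Fill a bit port $p$ with 0 if at most four features vary on $C_p$, and with 1 otherwise. For a port $p$ of type $P$, Lemma 3(b) shows that $C_p$ is a diagonal of a square inside the cell. Let $e_p$ be one of the other two corners. Then $e_p\in S$.

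Take any marking, and let $\Phi$ consist of the points $e_p$ whose tokens are marked $Q$. Since $S$ is shattered, some $h'$ agrees with $\pi$ on $S\setminus\Phi$ and disagrees with it on $\Phi$. Thus
$$\Phi\subseteq E(h')\subseteq F:=C\cup\Phi.$$
By (6) and $|\Phi|\le2^\delta$, Lemma 4 applies to $F$, $h$ and $h'$. The resulting route $g$ preserves our copy, because all nodes above it are fixed. The errors of $h'$ in the slot of $g(p)$ lie in $F\cap\mathrm{cell}_h(p)$. We check that $g$ serves the filling and the marking.

- *Bit port $p$.* The slot of $g(p)$ has deficit 6, so its errors are exactly $C_p$. By Lemma 3(c), it has type 0 only if the bit is 0, and type 1 only if the bit is 1.
- *Token marked $P$.* The slot of $g(p)$ has at most two errors. By Lemma 1, it does not have type $Q$.
- *Token marked $Q$.* The errors in the slot of $g(p)$ lie in $C_p\cup\{e_p\}$. Suppose that the slot has type $P$. By Lemma 3(b), the region of its square leaf has one diagonal in this set and no error on the other diagonal. The only pair at distance two in the set is $C_p$, and a diagonal determines its square. So $e_p$ lies on the other diagonal, which contradicts $e_p\in E(h')$.

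Thus $L_0$ is solvable. ■

## V. Complexity of the VC-Dimension

### A. Exact and Approximate Computation

*Theorem 4:* For nearly complete structures on $d$ binary features, deciding whether $VC(T,d)\ge k$ is $\Sigma_2^p$-complete. Moreover, it is $\Sigma_2^p$-hard to distinguish
$$VC^-(T,d)=U(T)\qquad\text{from}\qquad VC^+(T,d)\le U(T)-n^{1/11}.$$
For arbitrary structures, the problem is $\Sigma_2^p$-hard and lies in $\Sigma_3^p$.

*Proof:* Deciding $\exists\alpha\,\forall\omega\;\varphi$ for a DNF formula $\varphi$ is $\Sigma_2^p$-complete [15]. Let $\delta_0=O(\log|\varphi|)$ be the depth of $L_\varphi$. Put $j=10\delta_0+16$, and let $L$ consist of $J=2^j$ copies of $L_\varphi$ under fixed nodes. Then
$$d=10(\delta_0+j)+16=11j.$$
So $T(L)$ has polynomial size, and $n\le2^d=J^{11}$. If the formula is true, every copy is solvable by Theorem 2, and so is $L$. The two cases now follow from Theorem 3.

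For membership in $\Sigma_2^p$, note that a nearly complete structure has $2^d\le4n$. Guess a set $S$ of size $k$ and quantify universally over its labelings. It remains to decide in polynomial time whether a given labeling is realized.

We do this by dynamic programming over pairs of a vertex and a possibly empty subcube. A leaf succeeds if the labeling is constant on the points of $S$ in the subcube. A node succeeds if, for some permitted test, both children succeed on the resulting parts. There are $O(n3^d)$ pairs, which is polynomial in $n$.

For an arbitrary structure there are at most $2^n(2d)^{n-1}$ hypotheses, so
$$VC(T,d)\le n+n\log_2(2d). \tag{7}$$
Quantifying in turn over a set, a labeling and a hypothesis places the problem in $\Sigma_3^p$. ■

*Corollary 1:* The following hold already for nearly complete structures.

(a) Unless P = NP, no polynomial-time algorithm computes $VC(T,d)$ with additive error less than $n^{1/11}/2$. Unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$, this remains true for algorithms with an NP oracle.

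(b) Unless NP = coNP, there is no system of polynomial-size, polynomial-time checkable certificates that proves exactly the true statements $VC(T,d)\ge k$. The same holds for the statements $VC(T,d)\le k$.

*Proof:* An estimate as in (a) distinguishes the two cases of Theorem 4. A system as in (b) would put a $\Sigma_2^p$-hard problem in NP or in coNP. ■

In particular, unless P = NP, no efficient refinement of the recursive bound of [2] stays within a constant of the true value on all structures.

### B. Pruning a Single Node

The experiments of [2] show that adding a node sometimes leaves the VC-dimension unchanged. This is the comparison that SRM faces in an elementary pruning step.

*Corollary 2:* Given a nearly complete structure and a node whose children are both leaves, it is $\Sigma_2^p$-hard to decide whether replacing this node by a leaf preserves the VC-dimension.

*Proof:* Let $T=T(L_\varphi)$. Obtain $T^+$ by replacing the square leaf in the slot of the flag with a node that has two edge leaves. Pruning this node gives back $T$, and $U(T^+)=U(T)$. We claim that $VC(T^+,d)=U(T)$ for every $\varphi$.

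Fill the first block of the left half as a main block, for an arbitrary $\alpha$, and all other blocks as universal blocks. As in the proof of Theorem 2, every marking in which the flag is marked $P$ is served. The modified slot shatters the complement of $H_P$: in the notation of Lemma 2, testing $z$ and then $x$ puts a hole in each edge leaf. So in the proof of Theorem 3(a) the flag can always be marked $P$, and the claim follows.

By Theorems 2 and 3, $VC(T,d)=VC(T^+,d)$ if and only if the formula is true. ■

### C. Recursion on Subtrees

Both [2] and [5] describe the VC-dimension of a tree through a few numbers attached to its subtrees. No such description is exact. The proof needs no complexity assumption and uses the standard lower bound argument for testing equality [16].

*Theorem 5:* Let $\sigma$ be any function on structures. Suppose that, for nearly complete $T$ with left and right subtrees $T_L$ and $T_R$, the value $VC(T,d)$ is determined by $d$, $\sigma(T_L)$ and $\sigma(T_R)$. Then for every $j\ge0$ and $d=10j+36$, the function $\sigma$ takes at least $2^{2^j}$ values on the left subtrees of these structures. So its values need $\Omega(n^{1/10})$ bits in the worst case.

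*Proof:* For $b,c\in\{0,1\}^{2^j}$, consider the layout
$$L_{b,c}=\big\langle\,[P,[b_1,\dots,b_{2^j}]],\;[Q,[c_1,\dots,c_{2^j}]]\,\big\rangle.$$
It has depth $j+2$, so $d=10j+36$. The filling of its left half must equal $b$ when the token is marked $P$, and must equal $c$ when it is marked $Q$. Conversely, if $b=c$, we can write $b$ in both halves. So $L_{b,c}$ is solvable if and only if $b=c$.

The left subtree of $T(L_{b,c})$ depends only on $b$, and the right subtree only on $c$. The number $U$ is the same for all pairs. By Theorem 3, the VC-dimension equals $U$ if and only if $b=c$.

If the left subtrees for $b\ne b'$ had the same value of $\sigma$, then $T(L_{b,b})$ and $T(L_{b',b})$ would have the same VC-dimension, which is false. Finally, $2^j=2^{(d-36)/10}$ and $n\le2^d$. ■

*Corollary 3:* For infinitely many $d$, there are two structures with different VC-dimensions on $d$ binary features and with the following properties. Their right subtrees are identical. Their left subtrees have the same number of nodes, and the same VC-dimension for every number of features from $d-1$ to $d^2$.

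*Proof:* By (7), the listed data about a left subtree can be written in $O(d^3)$ bits. For large $j$ this is less than $2^j$, so two strings $b\ne b'$ give the same data. Take $T(L_{b,b})$ and $T(L_{b',b})$. ■

## VI. Conclusion

We have shown that, unless P = NP, the VC-dimension of decision tree structures with binary features has no efficiently computable formula. It equals the number of leaves when every leaf is within one level of depth $d$, and the decision problem is $\Sigma_2^p$-complete when two levels are allowed. The reason is that a large shattered set can force distant subtrees to exchange their inputs. The same exchanges show, unconditionally, that the VC-dimension cannot be recovered from short summaries of the subtrees. Under the same assumption P ≠ NP, an efficient SRM procedure for arbitrary structures must therefore use bounds in place of the exact value.

Three questions remain open. The first is whether the problem is $\Sigma_3^p$-complete when $d$ is much larger than $\log n$. The second is whether approximation within a factor $1+\varepsilon$ is hard for some fixed $\varepsilon>0$. The third is whether a similar theorem holds for real features, where the parity bound is not available.
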